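# Tight bounds on rates of approximation by perceptron networks for all numbers of units and variables

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The worst-case error in $\mathcal L_2([0,1]^d)$ of approximating the unit ball in variation with respect to half-spaces by $n$ Heaviside perceptrons is determined, up to absolute constants, for all $n$ and $d$. Its order is $n^{-1/2}(m+m^2/d)^{-1/4}$, where $m$ is the least integer with $\binom{d+m}{m}>n$. The order is the same for output weights of $l_1$-norm at most one and for unrestricted weights. Thus the Maurey-Jones-Barron bound is tight exactly when $n$ grows at most polynomially with $d$. For $d\ge2$ and $n\le2^{d^2}$, the lower bound holds even for sums of $n$ arbitrary ridge functions. For normalized $k$-th powers of rectified linear units, the same results hold with the exponent $1/4$ replaced by $(2k+1)/4$ and constants depending only on $k$.

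**Keywords:**
variable-basis approximation, curse of dimensionality, variation with respect to half-spaces, ridge functions, neural networks.

# 1 Introduction

Approximation schemes for high-dimensional tasks are used with a number $n$ of computational units that is far from exponential in the number $d$ of variables. An error estimate describes this situation only if its dependence on both $n$ and $d$ is known.

The basic estimate of this kind is due to Maurey (see [18]), Jones [8] and Barron [4]. In a Hilbert space, every element of the symmetric convex hull of a set of functions of norm at most one is within $n^{-1/2}$ of a combination of $n$ of them. It is natural to ask how far this is from the true error of neural networks.

Barron [3] and Makovoz [14] showed that for perceptrons with bounded output weights the exponent cannot exceed $1/2+1/d$. Makovoz also improved the upper bound to $\mathcal O(n^{-1/2-1/(2d)})$. Kůrková and Sanguineti [10], [11] turned his comparison of covering numbers into a method for general bases. Siegel and Xu [19] proved that, with bounded output weights, $1/2+(2k+1)/(2d)$ is the best exponent for $k$-th powers of rectified linear units, where $k=0$ gives the Heaviside function. Recent lower bounds for related classes, obtained by counting or localization, are in [15], [20], [21]. Lower bounds for arbitrary ridge functions were obtained in [13], [17].

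These results fix $d$ and let $n$ grow. The factor $n^{-1/(2d)}$ matters only when $n$ is exponential in $d$, and lower bounds with constants depending on $d$ do not determine the error before that point. The criterion for the exact exponent $1/2$ in [10, Theorem 4.1] does not fill this gap, since it requires an infinite orthonormal set in a ball that its other hypothesis makes compact. Bounds explicit in $d$ are known for other problems, such as statistical estimation of ridge combinations [9] and approximation of Lipschitz functions under product distributions [5].

Here we determine the error as a function of both parameters. Let $m$ be the least integer with $\binom{d+m}{m}>n$. For the unit ball in variation with respect to half-spaces in $\mathcal L_2([0,1]^d)$, we prove that the worst-case error of networks with $n$ Heaviside perceptrons lies between two absolute multiples of

$$n^{-1/2}\,(m+m^2/d)^{-1/4}.$$

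The upper bound uses convex combinations of units and their negatives, while the lower bound allows arbitrary weights. The formula has the following special cases, with logarithms to base 2.

| Number of units | Order of the error |
|---|---|
| $n\le d$ | $n^{-1/2}$ |
| $d<n\le2^d$ | $n^{-1/2}\left(\dfrac{\log(2d/\log n)}{\log n}\right)^{1/4}$ |
| $n\ge2^d$ | $d^{-1/4}\,n^{-1/2-1/(2d)}$ |

We prove the corresponding result for normalized powers of rectified linear units. For $d\ge2$ and $n\le2^{d^2}$, we also show that no choice of activation functions improves the order.

For $n\le2^d$ the whole correction to $n^{-1/2}$ is at most of order $(\log n)^{1/4}$, so the logarithmic losses of counting arguments cannot be afforded. We compare ranks instead. The principle of mapping each summand to a matrix of rank one is classical: it underlies Sylvester's catalecticants and the method of partial derivatives [16], and related tensors are used to learn networks [7]. The new ingredients are two such representations of ridge functions on a box that are *isometric*. They lose no constant factor per variable.

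Section 2 introduces the notation and proves the upper bound by combining known ideas. Section 3 estimates distances of sums of exponentials from sums of ridge functions. Section 4 derives the matching lower bound, and Section 5 applies the results to general sigmoidal networks.

# 2 Rates of approximation by perceptrons

For a bounded subset $G$ of a Hilbert space, $span_n\,G$ and $conv_n\,G$ denote the sets of linear and of convex combinations of at most $n$ elements of $G$. The unit ball in *$G$-variation* is $B_1(\|.\|_G)=cl\,conv\,(G\cup-G)$. We write $\|f-M\|$ for the distance of $f$ from a set $M$, and $\delta(B,M)=\sup_{f\in B}\|f-M\|$ for the *deviation* of $B$ from $M$.

The Euclidean norm is $|.|$. The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ positive constants depending only on $k$. Their values may change from line to line.

**Theorem 2.1** ([18], [8], [4]) *Let $G$ be a bounded subset of a Hilbert space and $s_G=\sup_{g\in G}\|g\|$. Then for every $n\ge1$,*

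$$\delta\big(B_1(\|.\|_G),conv_n(G\cup-G)\big)\le s_G\,n^{-1/2}.$$

We translate $[0,1]^d$ to $Q_d=[-1/2,1/2]^d$, which affects none of our statements. Let $\sigma_0$ be the Heaviside function and $\sigma_k(t)=\max(t,0)^k$ for integers $k\ge1$. In $\mathcal L_2(Q_d)$, put

$$G_{k,d}=\{g:\ g(x)=\sigma_k(w\cdot x+b),\ |w|\le1,\ b\in\mathbb R,\ \|g\|\le1\}.$$

Then $G_{0,d}$ is the set $H_d$ of characteristic functions of half-spaces. By homogeneity, $span_n\,G_{k,d}$ consists of all networks with $n$ units $\sigma_k$, with no restriction on any parameter.

For positive integers $n,d$, define

$$m=m(n,d)=\min\Big\{j:\binom{d+j}{j}>n\Big\},\qquad \kappa=\kappa(n,d)=m+\frac{m^2}{d}.$$

We use the standard inequalities

$$(1+d/j)^j\le\binom{d+j}{j}\le\big(e(1+d/j)\big)^j, \tag{2.1}$$

in which $d$ and $j$ can be interchanged. They show that, up to absolute constants, $\kappa$ equals $1+\log_2n/\log_2(2d/\log_2n)$ for $2\le n\le2^d$, and $d\,n^{2/d}$ for $n\ge2^d$.

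The first lemma matches a finite-dimensional projection exactly and pays the price $n^{-1/2}$ only on the remainder. The idea is known (compare [14], [6]). We include a short proof.

**Lemma 2.2** *Let $G$ be a subset and $E$ an $r$-dimensional subspace of a real Hilbert space. Suppose that $\|g-E\|\le\eta$ for all $g\in G$, where $\eta>0$. Then for every positive integer $j$,*

$$\delta\big(B_1(\|.\|_G),conv_{j+2r+2}(G\cup-G)\big)\le\eta\sqrt{2/j}.$$

**Proof.** It suffices to approximate a finite convex combination $f=\sum\lambda_ig_i$ with $g_i\in G\cup-G$. By repeating terms, we may assume $\lambda_i\le1/j$. Let $g_i^\perp$ be the component of $g_i$ orthogonal to $E$. On the polytope of vectors $\mu$ with $0\le\mu_i\le1/j$, $\sum\mu_i=1$ and $\sum(\mu_i-\lambda_i)g_i\perp E$, maximize

$$2\eta^2\sum\mu_i^2-\Big\|\sum(\mu_i-\lambda_i)g_i^\perp\Big\|^2 .$$

The value at $\lambda$ is nonnegative. So a maximizer $\mu$ satisfies $\|f-\sum\mu_ig_i\|^2\le2\eta^2\sum\mu_i^2\le2\eta^2/j$.

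Let $I=\{i:0<\mu_i<1/j\}$. The perturbations $a\in\mathbb R^I$ that preserve the linear equations form a space of dimension at least $|I|-r-1$. On this space, maximality gives $\|\sum a_ig_i^\perp\|^2\ge2\eta^2|a|^2$. The Gram matrix of $(g_i^\perp)_{i\in I}$ has trace at most $\eta^2|I|$. Hence $2(|I|-r-1)\le|I|$, that is, $|I|\le2r+2$. At most $j$ other coefficients are nonzero. □

The even moments of a coordinate on $Q_d$ do not exceed those of a centered Gaussian of variance $1/4$. Also, $|w\cdot x|\le|w|\sqrt d/2$ on $Q_d$. Since $(2j-1)!!\le j^j$, it follows that

$$\|w\cdot x\|_{\mathcal L_{2j}(Q_d)}\le\tfrac12|w|\sqrt{\min(j,d)}\qquad(j\ge1). \tag{2.2}$$

**Lemma 2.3** *For every integer $j\ge k+1$, each element of $G_{k,d}$ is within $C_k(j+j^2/d)^{-(2k+1)/4}$ of a polynomial of total degree less than $j$.*

**Proof.** By homogeneity it suffices to treat $\sigma_k(w\cdot x+b)$ with $|w|=1$ and arbitrary $b$. Fix a real Schwartz function $\varphi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Convolution with $\varphi$ reproduces polynomials, so $\sigma_k-\sigma_k*\varphi$ is bounded and rapidly decreasing.

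Put $\psi(t)=R^{-k}(\sigma_k*\varphi)(Rt)$. The derivative of $\sigma_k$ of order $k+1$ is $k!$ times the Dirac measure, and all derivatives of $\varphi$ have a common bound. Thus

$$\|\sigma_k-\psi\|_{\mathcal L_2(\mathbb R)}\le C_kR^{-k-1/2},\qquad\|\psi^{(j)}\|_\infty\le C_kR^{j-k}.$$

By Ball's theorem on sections of the cube [2], the density of $w\cdot x$ is at most $\sqrt2$. So replacing $\sigma_k$ by $\psi$ costs at most $C_kR^{-k-1/2}$.

Now take $R=j/(e\sqrt{\min(j,d)})$ and replace $\psi$ by its Taylor polynomial of degree $j-1$ at $b$. By (2.2) and $j!\ge(j/e)^j$, this costs at most $C_kR^{-k}2^{-j}\le C_kR^{-k-1/2}$. Finally, $R^2\ge c(j+j^2/d)$. □

**Theorem 2.4** *For all integers $k\ge0$ and $n,d\ge1$, with $G=G_{k,d}$,*

$$\delta\big(B_1(\|.\|_G),conv_n(G\cup-G)\big)\le C_k\,n^{-1/2}\kappa^{-(2k+1)/4}.$$

**Proof.** If $m<8(k+1)$, then $\kappa\le C_k$ and Theorem 2.1 applies. Otherwise, let $E$ be the space of polynomials of degree less than $m'=\lfloor m/8\rfloor$. Its dimension is

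$$r=\binom{d+m'-1}{d}\le\frac{m'}{m}\binom{d+m-1}{d}\le\frac n8 .$$

Hence $2r+2\le4r\le n/2$. Apply Lemma 2.3 with $j=m'\ge m/16$, and then Lemma 2.2 with $j=\lceil n/2\rceil$. □

# 3 Estimates of distances from sums of ridge functions

In this section $\Omega\subset\mathbb R^D$ is a box with sides parallel to the axes. It carries the uniform probability measure, and $\mathcal L_2(\Omega)$ is complex. Put $e_\xi(z)=e^{\mathrm i\xi\cdot z}$.

Let $Ridge(w)$ be the space of functions in $\mathcal L_2(\Omega)$ of the form $\psi(w\cdot z)$. It is the closed span of $\{e_{tw}:t\in\mathbb R\}$. Let $Ridge_n$ be the union of all spaces $Ridge(w_1)+\dots+Ridge(w_n)$.

From now on, $N=6n$. We call $(\xi_1,\dots,\xi_N)$ *$n$-rigid* on $\Omega$ if

$$\Big\|\sum_{i=1}^NF_i-Ridge_n\Big\|^2\ge\frac N{10}$$

whenever $F_i\in Ridge(\xi_i)$ and $\|F_i-\beta_ie_{\xi_i}\|\le1/4$ for some scalars $\beta_i$ of modulus one.

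To prove rigidity, we represent ridge functions by families of tensors of rank one. A *splitting* of $\mathcal L_2(\Omega)$ consists of the following data.

- A countable set of *types*. Each type $\tau$ has finite-dimensional Hilbert spaces $E_\tau,E'_\tau$ and unit vectors $p_\tau(w)\in E_\tau$, $q_\tau(w)\in E'_\tau$, defined for all $w\in\mathbb R^D$.
- A countable family of linear maps $J_\alpha:\mathcal L_2(\Omega)\to E_{\tau(\alpha)}\otimes E'_{\tau(\alpha)}$ such that $\sum_\alpha\|J_\alpha F\|^2=\|F\|^2$ for all $F$.

We require $J_\alpha e_{tw}$ to be a scalar multiple of $p_{\tau(\alpha)}(w)\otimes q_{\tau(\alpha)}(w)$ for all $t$ and $w$. By continuity, the same then holds for every element of $Ridge(w)$.

Each frequency $\xi$ defines a probability distribution on types,

$$\mu_\xi(\tau)=\sum_{\alpha:\ \tau(\alpha)=\tau}\|J_\alpha e_\xi\|^2 .$$

A type $\tau'$ *refines* $\tau$ if, under unitary identifications independent of $w$,

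$$p_{\tau'}(w)=p_\tau(w)\otimes p'(w),\qquad q_{\tau'}(w)=q_\tau(w)\otimes q'(w)$$

for some unit vectors $p'(w),q'(w)$. A distribution $\mu$ *dominates* $\mu^*$ if they can be coupled so that the type drawn from $\mu$ always refines the one drawn from $\mu^*$.

Given $v_1,\dots,v_N$, a type $\tau$ is *good* if the Gram matrices of $(p_\tau(v_i))_i$ and $(q_\tau(v_i))_i$ are both within $1/2$ of the identity in operator norm.

**Lemma 3.1** *Let a splitting, vectors $v_1,\dots,v_N$ and $t>0$ be given. Suppose that all $\mu_{tv_i}$ dominate one distribution $\mu^*$, under which the good types have probability at least $2/3$. Then $(tv_1,\dots,tv_N)$ is $n$-rigid.*

**Proof.** Let $F_i$ be as in the definition of rigidity, and let $g\in\sum_{j=1}^nRidge(w_j)$. Let $\Pi_\tau$ be the projection onto the orthogonal complement of $p_\tau(w_1),\dots,p_\tau(w_n)$. Put $\Psi_i(\tau)=\|\Pi_\tau p_\tau(v_i)\|^2$ if $\tau$ is good, and $\Psi_i(\tau)=0$ otherwise. Define seminorms by

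$$|F|_i^2=\sum_\alpha\Psi_i(\tau(\alpha))\,\|J_\alpha F\|^2\le\|F\|^2 .$$

If $\tau=\tau(\alpha)$ is good, then $\|\sum_ix_i\otimes q_\tau(v_i)\|^2\ge\frac12\sum_i\|x_i\|^2$ for all $x_i\in E_\tau$. The projection $\Pi_\tau\otimes\mathrm{Id}$ annihilates $J_\alpha g$. Applying it to $J_\alpha(\sum F_i-g)$ and summing over $\alpha$, we get

$$\Big\|\sum_iF_i-g\Big\|^2\ge\frac12\sum_i|F_i|_i^2. \tag{3.1}$$

For good $\tau$, the Gram matrix of $(p_\tau(v_i))_i$ has norm at most $3/2$, while $\mathrm{Id}-\Pi_\tau$ has rank at most $n$. Therefore

$$\sum_i\Psi_i(\tau)\ge N-\tfrac32n=\tfrac34N.$$

Next, $\Psi_i$ does not decrease under refinement. Indeed, refinement multiplies each Gram matrix entrywise by a positive semidefinite matrix with unit diagonal. By the Schur product theorem, this preserves goodness. Moreover, $\Pi_\tau\otimes\mathrm{Id}$ annihilates all $p_{\tau'}(w_j)$ and maps $p_{\tau'}(v_i)$ to a vector of norm $\|\Pi_\tau p_\tau(v_i)\|$. So $\|\Pi_{\tau'}p_{\tau'}(v_i)\|\ge\|\Pi_\tau p_\tau(v_i)\|$.

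Domination now gives

$$\sum_i|e_{tv_i}|_i^2=\sum_i\mathbb E_{\mu_{tv_i}}\Psi_i\ge\mathbb E_{\mu^*}\sum_i\Psi_i\ge\frac N2.$$

By the triangle inequality, $(\sum_i|F_i|_i^2)^{1/2}\ge(2^{-1/2}-1/4)\sqrt N$. Since $\frac12(2^{-1/2}-1/4)^2>1/10$, the claim follows from (3.1). □

The first splitting is suited to numbers of units well below $2^D$.

**Lemma 3.2** *Let $n,m,D$ be positive integers with $D\ge10^8m$ and $n\le(6D/m)^m$. Let $T$ be a finite subset of $[400\sqrt{m/D},1]$. Then there are $v_1,\dots,v_N\in\{-1,1\}^D$ such that $(tv_1,\dots,tv_N)$ is $n$-rigid on $Q_D$ for at least half of the $t\in T$.*

**Proof.** Complete $\phi_0(z)=\sqrt2\cos\pi z$ and $\phi_1(z)=\sqrt2\sin\pi z$ to a real orthonormal basis $(\phi_r)_{r\ge0}$ of $\mathcal L_2(Q_1)$. Put $b_r(\xi)=\int_{Q_1}e^{\mathrm i\xi z}\phi_r(z)\,dz$. As $\phi_0$ vanishes at both endpoints, integration by parts gives

$$b_1(\xi)=\frac{\mathrm i\xi}{\pi}\,b_0(\xi). \tag{3.2}$$

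The function $b_0$ is even. For $|\xi|\le1$ we have $b_0(\xi)\ge(2\sqrt2/\pi)\cos\frac12$, so $|b_0(\xi)|^2\ge3/5$ and $|b_1(\xi)|^2\ge\xi^2/20$.

Divide $\{1,\dots,D\}$ into two sets $I,I'$, each of size at least $D/3$. To the index $(r_1,\dots,r_D)$ of a product basis function associate

$$A=\{j\in I:r_j\le1\},\qquad S=\{j\in I:r_j=1\},\qquad s=|S|,$$

and define $A',S',s'$ in the same way from $I'$. The type is $\tau=(A,s,A',s')$. The label $\alpha$ consists of $\tau$ and the values $r_j$ for $j\notin A\cup A'$. Let $J_\alpha F$ be the matrix of all coefficients of $F$ with label $\alpha$, with rows indexed by $S$ and columns by $S'$.

Write $w^S=\prod_{j\in S}w_j$. By (3.2), $J_\alpha e_{tw}$ is a multiple of the matrix $(w^Sw^{S'})_{S,S'}$. So we obtain a splitting by letting $p_\tau(w)$ and $q_\tau(w)$ be the normalizations of $(w^S)_S$ and $(w^{S'})_{S'}$. A zero vector is replaced by any unit vector.

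For $v\in\{-1,1\}^D$ and $t\in T$, the distribution $\mu_{tv}$ arises from independent indices $r_j$ that equal $0$ and $1$ with probabilities $|b_0(t)|^2$ and $|b_1(t)|^2$. Thus it does not depend on $v$. Call it $\mu^*_t$.

Under $\mu_t^*$, the variables $|A|-s$ and $s$ are binomial, with means at least $D/5$ and $Dt^2/60\ge2000m$, respectively. The same holds for $|A'|-s'$ and $s'$. By Chebyshev's inequality, all four are at least half their means with probability at least $0.99$.

Put $\lambda=D/m\ge10^8$, so that $N\le\lambda^{2m}$. On the event just described, (2.1) gives

$$\dim E_\tau=\binom{|A|}{s}\ge(\lambda/10^4)^{1000m}\ge\lambda^{500m}\ge1000N^2,$$

and likewise for $E'_\tau$.

Choose the $v_i$ independently and uniformly. By orthonormality of the monomials $v^S$,

$$\mathbb E\,|\langle p_\tau(v_i),p_\tau(v_{i'})\rangle|^2=1/\dim E_\tau\qquad(i\ne i').$$

Apply Markov's inequality to the squared Hilbert-Schmidt distances of the two Gram matrices from the identity. It shows that a type with the above dimensions fails to be good with probability at most $0.008$.

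Hence the expected $\mu_t^*$-measure of the types that are not good is at most $0.02$. So for each $t\in T$, Lemma 3.1 applies with probability at least $0.94$. Averaging over $T$ completes the proof. □

For larger $n$, directions must be resolved more finely. We use the rotational symmetry of discs, after writing a uniform point of a box as a sum of uniform points of discs. Let $D\ge2$, let $h_1,\dots,h_D$ be the side lengths of $\Omega$, and put $\bar h_j=\min(h_j,h_{j+1})$.

**Lemma 3.3** *A uniform random point of $\Omega$ can be represented as*

$$Y+\sum_{j=1}^{D-1}\sum_{\nu=1}^4r_{j\nu}Z_{j\nu}$$

*with the following properties:*

*(i) $Z_{j\nu}$ is uniform on the unit disc of the coordinate plane $(j,j+1)$, and these vectors are independent of one another and of $(Y,r)$;*

*(ii) $(Y,r)$ takes countably many values, $0<r_{j\nu}\le\bar h_j$, and $\mathbb E\ln(\bar h_j/r_{j\nu})\le C$.*

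**Proof.** Let $X_1,\dots,X_8$ be independent and uniform on $[0,1]$. The fractional part $X$ of their sum is uniform. The first $l$ binary digits of the summands confine the sum to an interval of length $8\cdot2^{-l}$. Let $T$ be the first $l$ for which this interval has no integer in its interior.

If $T>l$, then $X$ is within $8\cdot2^{-l}$ of $\{0,1\}$. Hence $\mathbb ET\le C$. Given $T$ and the first $T$ digits, $X$ is a constant plus a sum of eight independent variables uniform on $[0,2^{-T}]$.

Apply this construction, rescaled, independently in every coordinate. In the first and last coordinates use four summands instead of eight. For each $j<D$, pair four summands of coordinate $j$ with four of coordinate $j+1$, using every summand once. Conditionally on the revealed digits, this gives four independent uniform points of rectangles in each plane $(j,j+1)$. The shorter side $h$ of such a rectangle satisfies $h\le\bar h_j$ and $\mathbb E\ln(\bar h_j/h)\le C$.

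It remains to decompose a rectangle into discs. Consider either a rectangle with shorter side $h$, or a square of side $h$ with its inscribed disc removed. In both sets, the proportion of points within $\varepsilon h$ of the boundary is at most $C\varepsilon$. Tile the set, up to measure zero, by maximal squares from nested grids of mesh $h2^{-l}$, $l\ge0$. The side $h'$ of the tile containing a uniform point then satisfies $\mathbb E\ln(h/h')\le C$.

Tile the rectangle in this way, remove the inscribed discs of the tiles, tile the remainders, and repeat. Each round removes the fraction $\pi/4$ of the remaining area. So the discs cover almost all of the rectangle, and the radius $r$ of the disc containing a uniform point satisfies

$$\mathbb E\ln(h/r)\le\ln2+C\sum_{l\ge0}(1-\pi/4)^l .$$

Finally, condition on the discs in which the points fall, and collect their centers and all constants into $Y$. □

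For an integer $a\ge0$ and $\theta\in\mathbb R$, define the unit vector

$$\gamma_a(\theta)=2^{-a/2}\big(e^{2\mathrm il\theta}\big)_{0\le l<2^a}=\bigotimes_{b=1}^{a}\frac{(1,e^{\mathrm i2^b\theta})}{\sqrt2}. \tag{3.3}$$

Summing a geometric series gives

$$|\langle\gamma_a(\theta),\gamma_a(\theta')\rangle|\le\frac3{1+2^a|\theta-\theta'|}\qquad\text{for }|\theta-\theta'|\le\pi/2. \tag{3.4}$$

**Lemma 3.4** *The space $\mathcal L_2$ of the unit disc, with uniform probability measure, is an orthogonal sum of countably many blocks, each identified with some $\mathbb C^{2^a}$, such that:*

*(i) the projection of any ridge function with direction $(\cos\theta,\sin\theta)$ on such a block is a multiple of $\gamma_a(\theta)$;*

*(ii) for $\xi\ne0$ and $x>0$, the squared norms of the projections of $e_\xi$ on the blocks of dimension at most $x$ have sum at most $3x/|\xi|$.*

**Proof.** We use the following facts from Logan and Shepp [12]. The space is the orthogonal sum of the $M$-dimensional spaces $\mathcal P_M$ of orthogonal polynomials of degree $M-1$, for $M\ge1$. Let $U_{M-1}$ be the Chebyshev polynomial of the second kind and $u_{M,\theta}(z)=U_{M-1}(z_1\cos\theta+z_2\sin\theta)$. For fixed $M$, these functions span $\mathcal P_M$, and

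$$\langle u_{M,\theta},u_{M,\theta'}\rangle=\frac{\sin M(\theta-\theta')}{M\sin(\theta-\theta')}.$$

For fixed $\theta$, they form an orthonormal basis of the ridge functions with that direction.

Hence there is a unitary map $\mathcal P_M\to\mathbb C^M$ taking every $u_{M,\theta}$ to $M^{-1/2}(e^{\mathrm i(2l-M+1)\theta})_{0\le l<M}$. Cut these coordinates into consecutive blocks whose lengths are the powers of two in the binary expansion of $M$. This proves (i).

Let $\rho=|\xi|$, and let $\theta$ be the polar angle of $\xi$. The coefficient of $e_\xi$ at $u_{M,\theta}$ is

$$\beta_M=\frac2\pi\int_0^\pi e^{\mathrm i\rho\cos\phi}\sin M\phi\,\sin\phi\,d\phi=\frac{2M}{\pi\mathrm i\rho}\int_0^\pi e^{\mathrm i\rho\cos\phi}\cos M\phi\,d\phi .$$

Bessel's inequality gives $\sum|\beta_M|^2/M^2\le2/\rho^2$. Since $\sum|\beta_M|^2=1$, the Cauchy-Schwarz inequality gives $\sum|\beta_M|^2/M\le\sqrt2/\rho$. Within $\mathcal P_M$, the blocks of dimension at most $x$ have total dimension less than $2x$. So the sum in (ii) is at most $2x\sum|\beta_M|^2/M\le3x/\rho$. □

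**Lemma 3.5** *There is an absolute constant $K\ge1$ with the following property. Let $D\ge2$ and $h_*=(\bar h_1\cdots\bar h_{D-1})^{1/(D-1)}$. For every $n$ there are $v_1,\dots,v_N\in\{1\}\times[1,2]^{D-1}$ such that $(tv_1,\dots,tv_N)$ is $n$-rigid on $\Omega$ for all*

$$t\ge t_0=K\,n^{1/(D-1)}/h_* .$$

**Proof.** *The splitting.* Use Lemma 3.3. For each value of $(Y,r)$, regard $F(Y+\sum r_{j\nu}Z_{j\nu})$ as a function of the $Z_{j\nu}$, and multiply it by the square root of the probability of that value. This embeds $\mathcal L_2(\Omega)$ isometrically into a countable sum of tensor products of $4(D-1)$ spaces on discs.

Decompose every factor by Lemma 3.4. A label $\alpha$ specifies $(Y,r)$ and one block in each factor. Its type is the array $\tau=(a_{j\nu})$, where $2^{a_{j\nu}}$ are the dimensions of these blocks. Let $\theta_j(w)$ be the polar angle of $(w_j,w_{j+1})$, chosen arbitrarily if this vector is zero, and put

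$$p_\tau(w)=\bigotimes_{j}\bigotimes_{\nu=1,2}\gamma_{a_{j\nu}}(\theta_j(w)),\qquad q_\tau(w)=\bigotimes_{j}\bigotimes_{\nu=3,4}\gamma_{a_{j\nu}}(\theta_j(w)).$$

An exponential becomes a product of exponentials on the discs, so this is a splitting. By (3.3), increasing entries of $\tau$ refines it.

*The common distribution.* Let $v\in[1,2]^D$. Give each label the probability $\|J_\alpha e_{tv}\|^2$. Since $|e_{tv}|=1$, the pair $(Y,r)$ keeps its original distribution. Given this pair, the $a_{j\nu}$ are independent, and Lemma 3.4(ii) gives $\mathbb P(2^{a_{j\nu}}\le x)\le3x/(tr_{j\nu})$.

Generate the $a_{j\nu}$ by applying their conditional quantile functions to variables $V_{j\nu}$ that are uniform on $(0,1)$ and independent of one another and of $(Y,r)$. Then

$$2^{a_{j\nu}}\ge t\,r_{j\nu}V_{j\nu}/3.$$

Let $a^*_{j\nu}$ be the least nonnegative integer satisfying this inequality, and let $\mu^*$ be the distribution of $\tau^*=(a^*_{j\nu})$. It does not depend on $v$, and every $\mu_{tv}$ dominates it.

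Put $L_j=t_0\bar h_j$ and $\eta_{j\nu}=r_{j\nu}V_{j\nu}/(3\bar h_j)\in(0,1]$. For $t\ge t_0$ we have $2^{a^*_{j\nu}}\ge L_j\eta_{j\nu}$. Also $\mathbb E\ln(1/\eta_{j\nu})\le C$. By Markov's inequality, there is an absolute constant $K_1\ge1$ such that

$$\prod_{j,\nu}\eta_{j\nu}^{-1}\le K_1^{D-1}$$

with probability at least $2/3$. On this event, (3.4) shows that for all $v,v'\in[1,2]^D$,

$$|\langle p_{\tau^*}(v),p_{\tau^*}(v')\rangle|,\ \ |\langle q_{\tau^*}(v),q_{\tau^*}(v')\rangle|\ \le\ (9K_1)^{D-1}\Phi(v,v'), \tag{3.5}$$

where $\Phi(v,v')=\prod_j\big(1+L_j|\theta_j(v)-\theta_j(v')|\big)^{-2}$.

*The directions.* Let $v$ be uniform on $\{1\}\times[1,2]^{D-1}$. Given its first $j$ coordinates, $\theta_j(v)$ has density at most $5$. Integrating successively from the last coordinate, we get, for every $v'$,

$$\mathbb E\,\Phi(v,v')\le\prod_j\frac{10}{L_j}=\frac1n\Big(\frac{10}K\Big)^{D-1}.$$

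Draw $2N=12n$ such points independently. For some outcome, the average over $i$ of $\sum_{i'\ne i}\Phi(v_i,v_{i'})$ is at most $12(10/K)^{D-1}$. Keep $N$ points for which this sum is at most $24(10/K)^{D-1}$. This choice does not depend on $t$.

Take $K=48\cdot90K_1$. Whenever (3.5) holds, the absolute off-diagonal row sums of both Gram matrices are at most $24\cdot48^{-(D-1)}\le1/2$. Thus $\tau^*$ is good with probability at least $2/3$, and Lemma 3.1 applies. □

# 4 Tightness of the upper bound for all $n$ and $d$

We pass from perceptrons to exponentials by taking Fourier coefficients in one additional variable $s$. The set $Q_1\times\Omega$ carries the uniform probability measure.

**Lemma 4.1** *Let $L$ be a positive integer, and let $\zeta_i(z)=\omega_i\cdot z+b_i$, $i=1,\dots,N$, satisfy $\|\zeta_i\|_{\mathcal L_2(\Omega)}\le1/16$. Suppose that $(2\pi l\omega_1,\dots,2\pi l\omega_N)$ is $n$-rigid on $\Omega$ for at least half of the integers $l\in[L,2L)$. Then, in $\mathcal L_2(Q_1\times\Omega)$,*

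$$\Big\|\frac1N\sum_{i=1}^N\sigma_k(s+\zeta_i(z))-Ridge_n\Big\|\ge c_k\,n^{-1/2}L^{-k-1/2}.$$

**Proof.** Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Put

$$T_lF(z)=\frac{(-1)^{k+1}}{k!}\int_{Q_1}F(s,z)\,\frac{d^{k+1}}{ds^{k+1}}\big(\chi(s)e^{-2\pi\mathrm ils}\big)\,ds .$$

By Leibniz's rule and Bessel's inequality,

$$\sum_{L\le l<2L}\|T_lF\|^2\le C_kL^{2k+2}\|F\|^2. \tag{4.1}$$

The operator $T_l$ maps ridge functions of $(s,z)$ to ridge functions of $z$. Integration by parts shows that it maps $\sigma_k(s+\zeta_i)$ to $\chi(-\zeta_i)e^{2\pi\mathrm il\zeta_i}$. This function is within $1/4$ of $e^{2\pi\mathrm il\zeta_i}$, because $\mathbb P(|\zeta_i|>1/4)\le1/16$.

Let $F=\sum_i\sigma_k(s+\zeta_i)-g$ with $g\in Ridge_n$. By rigidity, the left-hand side of (4.1) is at least $LN/20$. Hence $\|F\|^2\ge c_kNL^{-2k-1}$. Dividing $F$ by $N=6n$ proves the lemma. □

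**Theorem 4.2** *For every integer $k\ge0$ there are $c_k,C_k>0$ such that the following holds in $\mathcal L_2(Q_d)$, with $G=G_{k,d}$ and $\kappa=\kappa(n,d)$.*

*(i) For all $n,d\ge1$,*

$$\frac{c_k}{\sqrt n\,\kappa^{(2k+1)/4}}\le\delta\big(B_1(\|.\|_G),span_n\,G\big)\le\delta\big(B_1(\|.\|_G),conv_n(G\cup-G)\big)\le\frac{C_k}{\sqrt n\,\kappa^{(2k+1)/4}} .$$

*(ii) If $d\ge2$ and $n\le2^{d^2}$, then also*

$$\delta\big(B_1(\|.\|_G),Ridge_n\big)\ge\frac{c_k}{\sqrt n\,\kappa^{(2k+1)/4}}.$$

*Each lower bound holds for some arithmetic mean of $6n$ elements of $G$.*

**Proof.** The upper bound is Theorem 2.4, and the middle inequality is trivial. For the lower bounds we construct functions

$$f(x)=\frac1N\sum_{i=1}^N\sigma_k(u_i\cdot x+b_i),\qquad|u_i|\le3,\quad|b_i|\le1. \tag{4.2}$$

For $k=0$, these units belong to $G$. For $k\ge1$, they do so after multiplication by $(3\sqrt k)^{-k}$, by (2.2). It therefore suffices to bound the distance of $f$ from the approximating set below by $c_kn^{-1/2}L^{-k-1/2}$, for some $L\le C\sqrt\kappa$.

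*Case 1: $d>10^8m$.* Put $D=d-1$, $\Omega=Q_D$ and $x=(s,z)$. By (2.1), $n\le(6D/m)^m$. Let

$$\varepsilon=\frac1{8\sqrt D},\qquad L=\lceil600\sqrt m\,\rceil .$$

For $L\le l<2L$, the numbers $2\pi l\varepsilon$ lie in $[400\sqrt{m/D},1]$. Take the vectors $v_i$ given by Lemma 3.2 for these numbers, and put $\zeta_i(z)=\varepsilon v_i\cdot z$. Then $\|\zeta_i\|^2=1/768$.

Lemma 4.1 applies to (4.2) with $u_i=(1,\varepsilon v_i)$ and $b_i=0$. As $L\le C\sqrt\kappa$, this proves both (i) and (ii) in this case.

*Case 2: $d\le10^8m$.* Let $K$ be as in Lemma 3.5, and put

$$\varepsilon=\frac1{128\sqrt d},\qquad L=\lceil100K\sqrt d\,n^{1/d}\rceil .$$

By (2.1), $n^{1/d}\le e(1+m/d)\le Cm/d$. So again $L\le C\sqrt\kappa$. Moreover,

$$2\pi l\varepsilon\ge4Kn^{1/d}\qquad\text{for all }l\ge L. \tag{4.3}$$

For $s\in Q_1$ and $(z_1,\dots,z_d)\in Q_d$, define

$$y=\Big(\frac{s+\varepsilon z_1}2,\ z_2,\dots,z_d\Big)\in Q_d .$$

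When the arguments are uniformly distributed, $y$ has density at most $2$. To a vector $v_i$ with $v_{i1}=1$ and all coordinates in $[1,2]$, associate $u_i=(2,\varepsilon v_{i2},\dots,\varepsilon v_{id})$. Then $|u_i|\le3$ and

$$u_i\cdot y=s+\varepsilon\sum_{j=1}^dv_{ij}z_j,\qquad\Big\|\varepsilon\sum_{j=1}^dv_{ij}z_j\Big\|\le\frac1{128}. \tag{4.4}$$

To prove (ii), take $\Omega=Q_d$ and the vectors $v_i$ from Lemma 3.5. Here $h_*=1$, and $n\le2^{d^2}$ implies $n^{1/(d-1)}\le4n^{1/d}$. By (4.3) and (4.4), Lemma 4.1 applies with $\zeta_i=\varepsilon v_i\cdot z$. The substitution $F\mapsto F(y)$ has norm at most $\sqrt2$ and maps ridge functions to ridge functions. This proves (ii) for the function (4.2) with $b_i=0$.

To prove (i) for every $n$, we turn the bias into one more coordinate of the direction, using the familiar homogenization (see, e.g., [1]). The added coordinate must have a short range, so that the change of variables has bounded norm. Let $D=d+1$ and

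$$\Omega=Q_d\times\Big[-\frac1{2\sqrt d},\frac1{2\sqrt d}\Big],\qquad\lambda=1+\frac1{2d}+\frac{z_D}{\sqrt d}\in\Big[1,1+\frac1d\Big].$$

The point $y/\lambda$ lies in $Q_d$ and has density at most $2(1+1/d)^d\le2e$. Hence

$$\Lambda F(s,z)=\lambda^kF(y/\lambda)$$

defines an operator from $\mathcal L_2(Q_d)$ to $\mathcal L_2(Q_1\times\Omega)$ of norm at most $2^k\sqrt{2e}$. It maps $\sigma_k(w\cdot x+b)$ to $\sigma_k(w\cdot y+b\lambda)$, whose argument is affine in $(s,z)$. So $\Lambda$ maps $span_n\,G$ into $Ridge_n$.

Take the $v_i$ from Lemma 3.5 for this box, and define $f$ by (4.2) with $b_i=v_{iD}/128$. Then $\Lambda f=\frac1N\sum_i\sigma_k(s+\zeta_i)$, where

$$\zeta_i=\varepsilon\sum_{j=1}^dv_{ij}z_j+b_i\lambda=\varepsilon v_i\cdot z+b_i\Big(1+\frac1{2d}\Big).$$

Since $0\le b_i\lambda\le1/32$, (4.4) gives $\|\zeta_i\|\le1/16$. For this box, $D-1=d$ and $h_*=d^{-1/(2d)}\ge1/2$. So (4.3) and Lemma 3.5 give rigidity for every $l\ge L$. By Lemma 4.1, every $g\in span_n\,G$ satisfies

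$$2^k\sqrt{2e}\,\|f-g\|\ge\|\Lambda f-\Lambda g\|\ge c_k\,n^{-1/2}L^{-k-1/2}.$$

This proves (i). □

We can now say exactly when Theorem 2.1 is tight for these networks.

**Corollary 4.3** *Fix $k\ge0$, and let $\mathcal S$ be a nonempty set of pairs $(n,d)$ with $d\ge2$. Then*

$$\inf_{(n,d)\in\mathcal S}\sqrt n\ \delta\big(B_1(\|.\|_{G_{k,d}}),span_n\,G_{k,d}\big)>0$$

*if and only if there is an integer $A$ such that $n\le d^A$ on $\mathcal S$. The same holds with $conv_n(G_{k,d}\cup-G_{k,d})$ in place of $span_n\,G_{k,d}$.*

**Proof.** By Theorem 4.2(i), either infimum is positive exactly when $m(n,d)$ is bounded on $\mathcal S$. If $m\le M$, then $n<\binom{d+M}{M}\le(d+1)^M\le d^{2M}$.

Conversely, suppose that $n\le d^A$. For $d>(A+1)!$ we have $\binom{d+A+1}{A+1}>d^A$, so $m\le A+1$. Only finitely many pairs remain. □

# 5 Application to sigmoidal networks

A bounded measurable function $\sigma$ is *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Let $P_d(\sigma)\subset\mathcal L_2(Q_d)$ consist of all functions $\sigma(w\cdot x+b)$ with $w\in\mathbb R^d$ and $b\in\mathbb R$. Theorem 4.2(ii) gives a lower bound that needs no estimate of covering numbers of $P_d(\sigma)$.

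**Proposition 5.1** *There are absolute constants $c,C>0$ such that the following holds for every sigmoidal $\sigma$, with $P=P_d(\sigma)$.*

*(i) If $d\ge2$ and $n\le2^{d^2}$, then*

$$\delta\big(B_1(\|.\|_P),span_n\,P\big)\ge c\,n^{-1/2}\kappa^{-1/4}.$$

*(ii) If $\sigma$ has finite total variation $V$, then for all $n,d\ge1$,*

$$\delta\big(B_1(\|.\|_P),conv_n(P\cup-P)\big)\le C\,V\,n^{-1/2}\kappa^{-1/4}.$$

**Proof.** Scaling the weights and using dominated convergence shows that $H_d\subset cl\,P$. Hence $B_1(\|.\|_{H_d})\subset B_1(\|.\|_P)$. As $span_n\,P\subset Ridge_n$, part (i) follows from Theorem 4.2(ii).

For (ii), note that $|\sigma|\le V$. For $w\ne0$ and almost all $x$,

$$\sigma(w\cdot x+b)=\int\sigma_0(w\cdot x+b-t)\,d\sigma(t).$$

Units with $w=0$ are constant. So the estimate of Lemma 2.3 with $k=0$ holds for $P$ with an additional factor $V$. The proof of Theorem 2.4 then applies unchanged. □

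Thus, for $d\ge2$ and $n\le2^{d^2}$, all monotone sigmoidals, including the logistic function, have the same worst-case order on their unit balls in variation, with constants independent of the sigmoidal.

For example, fix an integer $A\ge1$ and let $n=d^A$. For all large $d$ we have $m=A+1$, and the error has order $A^{-1/4}n^{-1/2}$. In high dimension, improving the Maurey-Jones-Barron bound by a large fixed factor $M$ therefore requires $d^{cM^4}$ units, and $d^{CM^4}$ units suffice.
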